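# Exact Private Synthesis of Pareto Exceedances: A Threshold at δ = 1/k and the Sharp Loss in Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the extreme value index (EVI) is known, Pareto exceedances can be made differentially private without changing their distribution. We determine how much of this survives when the EVI is unknown. Given $k$ Pareto exceedances over a fixed threshold, we seek the largest $(\varepsilon,\delta)$-private synthetic sample that is exactly an independent sample from the same distribution, for every EVI in an interval. If $\delta<1/k$, its size is zero for every finite $\varepsilon$. If $\varepsilon$ is fixed, $\delta\to0$ and $\liminf k\delta>1$, only $(2+o(1))\varepsilon^{-2}\log(1/\delta)\log^2k$ records are lost, and the constant 2 is optimal. One unprotected exceedance removes the barrier at $1/k$: the same loss is then optimal whenever $\delta\to0$ and $\log(1/\delta)=k^{o(1)}$. Under pure privacy, the synthetic sample cannot be larger than the unprotected one. Our construction yields a confidence interval for the EVI that is exact for Pareto data. Under a second-order condition with negligible bias, it is asymptotically equivalent to the non-private Hill interval.

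## 1 Introduction

The analysis of a heavy tail rests on the few observations that exceed a high threshold. Their distribution is approximately generalized Pareto, and its shape parameter, the extreme value index (EVI), is commonly estimated by the method of Hill (1975). These observations, such as the largest incomes or claims, are often the most sensitive ones. It is therefore natural to publish synthetic exceedances in their place.

Bi and Shen (2023) gave a perturbation that is differentially private and leaves a known distribution unchanged, and Shen et al. (2022) used such perturbations for pivotal inference. Tang, Wang and Li (2025) brought this approach to exceedances. Their Theorem 3 gives pure privacy when the tail parameter is known. For an unknown parameter, their Theorem 4 uses an estimate from a second, unprotected sample of $k$ exceedances. The output then only approximates the true law, and their perturbed Hill estimator has twice the asymptotic variance of the original one.

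Two questions follow. Can the distribution be preserved exactly when the EVI is unknown? How much unprotected data does this require? Exactness is attractive because every finite-sample procedure for the model would remain valid on the synthetic data without adjustment.

The work on private sampling closest to ours allows an error in total variation (Raskhodnikova et al., 2021; Ghazi et al., 2023; Cheu and Nayak, 2024; Zare Moayedi et al., 2026). The exact baseline, used in the last of these papers, is to publish $\lfloor k\delta\rfloor$ randomly chosen raw records. Mahpud and Sheffet (2025) studied private learning of exponential and Pareto laws. Kamath et al. (2023) studied a different kind of exactness, unbiased mean estimation. They showed that it is impossible in exponential families under pure privacy, but possible for symmetric laws with very small $\delta>0$. Bie et al. (2022) showed that a few public records can replace prior bounds on Gaussian parameters.

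This paper answers both questions in the Pareto working model of Tang et al. (2025). Without unprotected data there is an abrupt transition at $\delta=1/k$. At $\delta=0.99/k$, not one exact record can be released. At $\delta=1.01/k$ and fixed $\varepsilon$, where subsampling releases one record, the optimum is
$$k-(2+o(1))\,\varepsilon^{-2}\log^3k .$$
A single unprotected record allows an almost full-size exact release at any polynomially small $\delta$. Under pure privacy, however, the protected records cannot add even one exact record to the unprotected ones. The lower bounds cover all exact mechanisms. They make no claim about approximate synthesis.

Section 2 formulates the problem and describes the mechanism. Section 3 states the results, and Section 4 discusses computation. All proofs are in the Supplementary Materials at the end.

## 2 Exact Perturbation of Pareto Exceedances

Let $Z$ be an exceedance over a threshold $u>0$. For an EVI $\gamma>0$, Tang et al. (2025) work with the generalized Pareto distribution (GPD) of shape $\gamma$ and scale $\gamma u$, so that $P(Z>z)=(1+z/u)^{-1/\gamma}$. Then $X=\log(1+Z/u)$ has the exponential law $\mathrm{Exp}(\gamma)$ with mean $\gamma$. We call $X$ a *record*. As in their privacy theorems, the threshold is held fixed and the unit of protection is one exceedance.

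The data consist of $k$ private records and $k_0\ge0$ unprotected, or *public*, records. Put $N=k+k_0$. A *mechanism* is a Markov kernel from $(0,\infty)^N$ to $(0,\infty)^m$. We write $S$ for the sum of its inputs and $S^*$ for the sum of its outputs. Two inputs are *adjacent* if they differ in one private record.

**Definition 2.1.** Laws $P$ and $P'$ are *$(\varepsilon,\delta)$-close* if $P(B)\le e^\varepsilon P'(B)+\delta$ and $P'(B)\le e^\varepsilon P(B)+\delta$ for all measurable $B$. A mechanism is *$(\varepsilon,\delta)$-private* if its output laws at any two adjacent inputs are $(\varepsilon,\delta)$-close.

**Definition 2.2.** Fix a nondegenerate interval $\Gamma\subset(0,\infty)$. A mechanism is *exact* if, for every $\gamma\in\Gamma$, i.i.d. $\mathrm{Exp}(\gamma)$ inputs produce $m$ i.i.d. $\mathrm{Exp}(\gamma)$ outputs. Let $m^*=m^*(k,k_0;\varepsilon,\delta)$ be the largest output size of an exact $(\varepsilon,\delta)$-private mechanism.

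Our results hold for every choice of $\Gamma$. We first construct a mechanism for $k_0=1$, with public record $x_0$ and private records $x_1,\dots,x_k$. For a data vector $x$ and $t>0$, define
$$R_x(t)=\sum_i\min(x_i/t,\,1),\qquad j_x(t)=\#\{i:x_i>t\}.$$
The function $R_x$ is continuous, equals $N$ up to $\min_i x_i$, and then decreases strictly to zero. For $0<v<N$, let $t_x(v)$ be the solution of $R_x(t)=v$. Then $v\,t_x(v)$ is the sum of the records winsorized at $t_x(v)$. The main branch of the mechanism multiplies this sum by a beta variable, with one degree of freedom removed for each winsorized record.

Put $\Lambda=\log(1/\delta)$ and $\lambda=\log N$, and set
$$r=\Big\lceil\frac{2\Lambda\lambda^2}{\varepsilon^2}\Big\rceil,\qquad m=N-r,\qquad v_0=\frac N\lambda,$$
$$\eta=\Big(\frac1\Lambda+\frac1\lambda\Big)^{1/2},\qquad J=2\Big\lceil\frac{12(\Lambda+\lambda)}\eta\Big\rceil,\qquad w=\lceil4J\lambda\rceil .$$
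The main branch requires that few records be winsorized. This is tested with
$$a(x)=\min\{a\in\{0,1,\dots\}:\ R_x(t)\le v_0+J+a\ \text{ and }\ j_x(t)>w-a\ \text{ for some }t>0\}.$$
Inputs that fail the test go to a fallback branch. For that branch, let $S_j$ be the sum of the records after the $j$ largest are deleted, and let $d(s)=\min\{j\ge0:S_j<s\}$ for $s>0$.

Below, $f$ is the $\mathrm{Beta}(m,r)$ density. Each $\xi$ is a fresh draw from the density proportional to $e^{-\eta|z|}$ on $(-J/2,J/2)$.

---

**Algorithm 1: Exact synthetic exceedances**

**Input:** records $x_0,\dots,x_k$ and parameters $\varepsilon,\delta$. **Output:** $m$ synthetic records.

1. *Test.* If $a(x)+\xi>J/2+1$, perform Step 2. Otherwise perform Step 3.
2. *Main branch.* Put $v=v_0+\xi$ and $t=t_x(v)$. Draw $B\sim\mathrm{Beta}(m,r-j_x(t))$ and set $S^\circ=vtB$.
3. *Fallback branch.*
   - (a) Let $\tau_i=\log(x_i/x_0)$. Mark each integer $l\ge0$ for which $\#\{i:N^l\le\tau_i<N^{l+1}\}+\xi>J/2$. Let $M=N^l$ for the largest marked $l$, and let $M=1$ if none is marked.
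   - (b) Let $H=2N^5$ and $s_h=x_0\exp(hM/N^3)$. For $h=0,\dots,H$, define
   $$\ell(h)=\max\big\{0,\ (J/2+1-d(s_h))1_{\{h>0\}},\ (d(s_{h+1})-J/2)1_{\{h<H\}}\big\}.$$
   Among the $h$ with $\ell(h)\le J/2$, select one with probability proportional to $e^{-\eta\ell(h)/2}$. Put $T=s_h$.
   - (c) Draw $B\sim\mathrm{Beta}(m,r)$ and set $S^\circ=TB$.
4. *Correction.* Let $g$ be the density of $S^\circ/S$ under i.i.d. $\mathrm{Exp}(1)$ input. With probability $1/(1+\delta)$, set $S^*=S^\circ$. Otherwise let $S^*$ be $S$ times an independent draw from the density $\{(1+\delta)f-g\}/\delta$.
5. *Release.* Return $S^*$ times an independent uniform point of the simplex $\{y\in(0,1)^m:\sum y_i=1\}$.

---

The proof of Theorem 3 shows that every step is well defined for large $k$. A synthetic record $X^*$ corresponds to the exceedance $u(e^{X^*}-1)$. When $k_0=0$, we let a uniformly chosen private record play the role of $x_0$.

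Several components are standard. Step 1 is propose-test-release (Dwork and Lei, 2009), and perturbing the equation for $t$ is a form of objective perturbation (Chaudhuri et al., 2011). Step 3 combines a thresholded histogram (Korolova et al., 2009) with the exponential mechanism (McSherry and Talwar, 2007), using a deletion score as in Fang et al. (2022). Step 4 is inspired by the rare non-private correction with which Kamath et al. (2023) remove bias.

The difficulty here is that a whole distribution must be corrected. This requires $g\le(1+\delta)f$ throughout the tails. It is not enough for the fallback to be rare: it must also be suitably accurate on extremely improbable inputs. Unlike the perturbation of Tang et al. (2025), Algorithm 1 does not link synthetic records to individuals.

## 3 Theoretical Results

We begin with two distributional facts. The first is an application of completeness. The second explains the main branch. We write $\mathrm{Gamma}(j,\gamma)$ for the law of a sum of $j$ independent $\mathrm{Exp}(\gamma)$ variables, which is a point mass at zero when $j=0$.

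**Proposition 1.** *An exact mechanism has $m\le N$. For every $\gamma>0$, under i.i.d. $\mathrm{Exp}(\gamma)$ input, $(S,S^*)$ has the same law as the pair formed by $S$ and the sum of the first $m$ inputs. In particular, $S-S^*\sim\mathrm{Gamma}(N-m,\gamma)$.*

**Proposition 2.** *Let $X$ consist of $N$ i.i.d. $\mathrm{Exp}(\gamma)$ records, let $0<v<N$, and put $t=t_X(v)$ and $V=vt$. Then $j_X(t)<v$. Given $j_X(t)=j$, the variables $V$ and $S-V$ are independent, with laws $\mathrm{Gamma}(N-j,\gamma)$ and $\mathrm{Gamma}(j,\gamma)$. Moreover,*
$$P(j_X(t)=j)\le\binom Nj(1-j/v)^{N-j},\qquad 0\le j<v .$$

For censoring at a fixed order statistic, the gamma law is classical (Epstein and Sobel, 1953). Proposition 2 gives it for a censoring level that need not coincide with any record.

### 3.1 Differential Privacy and Sample Size

**Theorem 1.** *Let $k\ge1$ and $0\le\varepsilon<\infty$.*

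*(i) If $k_0=0$, then $m^*\ge1$ if and only if $\delta\ge1/k$.*

*(ii) If $\delta=0$, then $m^*=k_0$.*

**Remark.** Part (ii) covers the setting of Theorem 4 of Tang et al. (2025), where $k_0=k$ and privacy is pure. There, no exact mechanism releases more records than the one that publishes the unprotected sample. Part (ii) is close in spirit to the impossibility theorem of Kamath et al. (2023). Part (i) is related to the impossibility of finding interior points privately on an infinite domain when $\delta$ is small (Bun et al., 2015). Our proof uses a compactness argument, which gives the exact threshold for every $\varepsilon$.

The remaining results are asymptotic.

**Condition 1.** The budget $\varepsilon>0$ is fixed. As $k\to\infty$, $\delta=\delta_k>0$ tends to zero and $\log\log(1/\delta)=o(\log k)$.

**Theorem 2.** *Under Condition 1, for any sequence $k_0\ge0$,*
$$k+k_0-m^*\ge(2-o(1))\,\varepsilon^{-2}\log(1/\delta)\log^2k .$$

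**Theorem 3.** *Under Condition 1, with $k_0=1$ and $k$ large, Algorithm 1 is well defined, exact for all $\gamma>0$, and $(\varepsilon+o(1),7\delta)$-private.*

**Corollary 1.** *Assume Condition 1. If $k_0\ge1$, or if $k_0=0$ and $\liminf k\delta>1$, then*
$$k+k_0-m^*=(2+o(1))\,\frac{\log(1/\delta)\,\log^2k}{\varepsilon^2}.$$

**Remark.** The first public record removes the barrier in Theorem 1(i). Further public records do not reduce the loss to first order. The lower bounds also apply to mechanisms that are exact on a larger model containing ours, such as the two-parameter GPD or the refined GPD used by Tang et al. (2025). The matching construction is for the one-parameter model only.

### 3.2 Confidence Interval

Let $\hat\gamma^*=S^*/m$ be the Hill estimator of the synthetic sample, and let $q_p$ be the $p$-quantile of $\mathrm{Gamma}(m,1)$. The interval
$$I^*=\big[\,S^*/q_{1-\alpha/2},\ S^*/q_{\alpha/2}\,\big]$$
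depends only on the release, so it inherits the privacy guarantee.

To study it outside the Pareto model, let $Y_1,\dots,Y_n$ be i.i.d. with distribution $F$, and let $U(t)$ be the $(1-1/t)$-quantile of $F$. Apply Algorithm 1, with $N=k$, to the records $\log(Y_{n-i+1,n}/Y_{n-k,n})$, $i=1,\dots,k$, arranged in random order. The ordinary Hill estimator is $\hat\gamma=S/k$.

**Condition 2.** $F$ is continuous. For some $\gamma>0$, $\rho\le0$ and a function $A(t)\to0$ of eventually constant sign,
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\rho-1}{\rho},\qquad x>0,$$
where the last fraction is $\log x$ when $\rho=0$.

**Theorem 4.** *Assume Condition 1, with $k\to\infty$ and $k/n\to0$.*

*(i) If $F$ is Pareto, then $P(\gamma\in I^*)=1-\alpha$ for all large $k$.*

*(ii) If Condition 2 holds and $\sqrt kA(n/k)=O(1)$, then $\hat\gamma^*-\hat\gamma=O_p(r/k)=o_p(k^{-1/2})$. If also $\sqrt kA(n/k)\to0$, then $P(\gamma\in I^*)\to1-\alpha$ and $\sqrt k\,|I^*|\to2\gamma z_{1-\alpha/2}$ in probability, where $z_p$ is the standard normal quantile.*

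**Remark.** Thus $\hat\gamma^*$ has asymptotic variance $\gamma^2$, against $2\gamma^2$ for the perturbed estimator in Corollary 1 of Tang et al. (2025). Their interval has the same limiting length as $I^*$, but it uses the unprivatized $\hat\gamma$. The privacy regimes differ: their perturbation has a vanishing pure budget, whereas here $\varepsilon$ is fixed and $\delta>0$.

## 4 Computational Issues

After sorting, Steps 1 and 2 require only the solution of equations that are piecewise linear in $1/t$. The loss in Step 3 is constant on $O(N)$ runs of consecutive indices, so the grid need not be listed.

The density $g$ in Step 4 depends on neither the data nor $\gamma$. It is defined by an integral, and we do not claim an efficient way to evaluate it. Omitting Step 4 preserves privacy and changes the output law by at most $\delta$ in total variation.

The tuning constants were chosen for the proofs. Algorithm 1 identifies the asymptotic optimum and is not intended for samples of a few dozen exceedances.

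## Supplementary Materials

### S1 Proofs of the propositions

We repeatedly use the following fact. For i.i.d. exponential records, $X/S$ is uniform on the simplex and independent of $S$.

**Proof of Proposition 1.** Suppose first that $m\le N$. For a Borel set $B$, let $\psi(s)=P(S^*\in B\mid S=s)$. Let $\psi_0(s)$ be the corresponding probability for the sum of the first $m$ inputs. Neither function depends on $\gamma$. Exactness gives
$$\int_0^\infty\{\psi(s)-\psi_0(s)\}\,s^{N-1}e^{-s/\gamma}\,ds=0,\qquad\gamma\in\Gamma .$$
A Laplace transform that vanishes on an interval vanishes identically, so $\psi=\psi_0$ almost everywhere. This gives the joint law for every $\gamma>0$.

If $m>N$, apply this conclusion to outputs $1,\dots,N$ and to outputs $2,\dots,N+1$. Both sums equal $S$ almost surely. Hence two independent exponential outputs coincide almost surely, which is impossible. ∎

**Proof of Proposition 2.** Since $v<N$, we have $t>\min_iX_i$, and therefore $v=R_X(t)>j_X(t)$.

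Fix an index set $I$ of size $j<v$, and put $W=\sum_{i\notin I}X_i$. The set of winsorized indices equals $I$ exactly when
$$\max_{i\notin I}\frac{X_i}W\le\frac1{v-j}\qquad\text{and}\qquad X_i>\frac W{v-j}\ \text{ for all }i\in I .$$
In that case $t=W/(v-j)$ and $V=vW/(v-j)$.

The first event is independent of $(W,(X_i)_{i\in I})$. Call its probability $\pi_j$. Given $W$, the second event has probability $\exp[-jW/\{(v-j)\gamma\}]$. Given also that it occurs, the overshoots $X_i-t$, $i\in I$, are i.i.d. $\mathrm{Exp}(\gamma)$, and their sum is $S-V$.

On the intersection of the two events, $W$ therefore has subdensity
$$\pi_j\,\frac{y^{N-j-1}}{(N-j-1)!\,\gamma^{N-j}}\exp\Big\{-\frac{vy}{(v-j)\gamma}\Big\},\qquad y>0 .$$
So $V$ has subdensity $\pi_j(1-j/v)^{N-j}$ times the $\mathrm{Gamma}(N-j,\gamma)$ density. Summing over $I$ completes the proof. ∎

### S2 Proof of Theorem 1

**(i)** Publishing one uniformly chosen record is exact and $(0,1/k)$-private.

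Conversely, take an exact private mechanism with $m\ge1$, and let $Q_x$ be the law of $S^*$ at input $x$. By Proposition 1,
$$Q_x\big((0,x_1+\dots+x_k]\big)=1\tag{1}$$
for Lebesgue almost every $x$. We send the records to zero one at a time and show that each carries at most $\delta$ of the mass to zero.

Choose numbers $c_{i,l}\in(0,1/l)$, for $i\le k$ and $l\ge1$, such that (1) holds at every point $(c_{1,l_1},\dots,c_{k,l_k})$. Independent uniform choices achieve this almost surely. Write $Q_{l_1,\dots,l_k}$ for the corresponding laws, viewed on the compact interval $[0,k]$.

For $j=k,k-1,\dots,1$, define $Q_{l_1,\dots,l_{j-1}}$ as the weak limit of $Q_{l_1,\dots,l_{j-1},l}$ along a subsequence $l\to\infty$. By a diagonal argument, one subsequence serves all prefixes $(l_1,\dots,l_{j-1})$. Two properties pass to these limits.

- The law $Q_{l_1,\dots,l_j}$ is supported on $[0,1/l_1+\dots+1/l_j]$. In particular, the last law $Q_\varnothing$ is the point mass at zero.
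- If two indices of the same length differ in one entry, their laws satisfy $\int\phi\,dQ\le e^\varepsilon\int\phi\,dQ'+\delta$ for all continuous $\phi:[0,k]\to[0,1]$. By monotone convergence, $Q(O)\le e^\varepsilon Q'(O)+\delta$ for all open $O$.

We claim that $Q_{l_1,\dots,l_j}(\{0\})\le(k-j)\delta$. This holds for $j=k$ by (1). Suppose it holds for $j$, and let $\mathbf l$ be a prefix of length $j-1$. For every $l$ and every $y\in(0,k)$,
$$Q_{\mathbf l,l}([0,y))\le(k-j)\delta+e^\varepsilon Q_{\mathbf l,1}((0,y))+\delta .$$
The set $[0,y)$ is open in $[0,k]$, so the portmanteau theorem gives the same bound for $Q_{\mathbf l}([0,y))$. Letting $y\downarrow0$ proves the claim for $j-1$. At $j=0$ it reads $1\le k\delta$.

**(ii)** Publishing the public records gives $m^*\ge k_0$. For the converse we may assume $k_0\ge1$, by part (i).

Take $\gamma=1$ and $0<s<1$. By Proposition 1 and Fubini's theorem, almost every public vector with sum at most $s/2$ admits a private vector at which $S^*\le s$ almost surely. Applying pure privacy $k$ times shows that this event has probability at least $e^{-k\varepsilon}$ at every private vector. Hence
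$$\frac{s^m}{m!}\ge P(S^*\le s)\ge e^{-k\varepsilon}\,P\{\mathrm{Gamma}(k_0,1)\le s/2\}\ge e^{-k\varepsilon-1}\frac{(s/2)^{k_0}}{k_0!}.$$
Letting $s\downarrow0$ gives $m\le k_0$. ∎

### S3 Proof of Theorem 2

Let $\Lambda=\log(1/\delta)$, and suppose the theorem fails. Then, for some $c\in(0,1)$ and infinitely many $k$, an exact private mechanism loses at most
$$r=\lceil2c\,\varepsilon^{-2}\Lambda\log^2k\rceil=o(k)$$
records. This value of $r$ is used in the present proof only. By discarding outputs, assume $N-m=r$.

Take $\gamma=1$. Let $G$ and $p$ be the distribution function and density of $\mathrm{Gamma}(r,1)$. Put $\phi_y(x)=P(S^*\ge S-y\mid X=x)$. By Proposition 1, $E\phi_y(X)=G(y)$.

Let $h=2\Lambda^3$ and $L=\log(k/h)$, so that $L\sim\log k$. Let $e_i$ be the coordinate vector of a private record. Privacy gives
$$\phi_y(x+Le_i)\le e^\varepsilon\phi_{y-L}(x)+\delta .$$
By the memoryless property,
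$$E\big[\phi_y(X)1_{\{X_i>L\}}\big]=e^{-L}E\phi_y(X+Le_i)\le\frac hk\{e^\varepsilon G(y-L)+\delta\}.$$
Let $K$ count the private records above $L$. Summing over $i$ gives $E[\phi_y(X)K]\le h\{e^\varepsilon G(y-L)+\delta\}$.

The count $K$ is binomial with mean $h$, so Chernoff's bound gives $P\{K<(1-1/\Lambda)h\}\le e^{-h/(2\Lambda^2)}=\delta$. Thus $E[\phi_y(X)K]\ge(1-1/\Lambda)h\{G(y)-\delta\}$. Combining the two bounds,
$$(1-1/\Lambda)\,G(y)\le e^\varepsilon G(y-L)+2\delta\qquad\text{for all }y.\tag{2}$$

Choose $c'\in(c,1)$ and $y=r-1-\sqrt{2c'\Lambda r}$, so that $y\sim r$. We have $(\log p)'(z)=(r-1-z)/z$, which is at least $\sqrt{2c'\Lambda/r}$ on $(0,y]$. Therefore
$$\frac{G(y-L)}{G(y)}\le\exp\big(-L\sqrt{2c'\Lambda/r}\,\big)\longrightarrow\exp\big(-\varepsilon\sqrt{c'/c}\,\big).$$

The same derivative gives $p(z)\ge p(r-1)\exp\{-(r-1-z)^2/(2z)\}$ for $0<z\le r-1$. Stirling's formula gives $p(r-1)\sim(2\pi r)^{-1/2}$. Integrating over $[y-\sqrt r,y]$ yields $G(y)\ge e^{-(c'+o(1))\Lambda}$, so $\delta/G(y)\to0$.

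Dividing (2) by $G(y)$ and taking limits gives $1\le\exp(\varepsilon-\varepsilon\sqrt{c'/c})<1$, a contradiction. ∎

### S4 Proofs of Theorem 3 and Corollary 1

Throughout, $N=k+1$ is large, and all $o(1)$ terms are uniform over the inputs. Since $(\Lambda+\lambda)/\eta=\eta\Lambda\lambda$, Condition 1 gives
$$\eta\to0,\qquad 24\Lambda\le J\le w=o(r),\qquad r=N^{o(1)},\qquad r/\lambda^2\to\infty.\tag{3}$$

We use three standard facts.

- Closeness is preserved by post-processing, and its parameters add under adaptive composition (Dwork and Roth, 2014).
- Two laws are $(\varepsilon,\delta)$-close if, under each, its density is at most $e^\varepsilon$ times the other with probability at least $1-\delta$.
- If $G_s\sim\mathrm{Gamma}(s,1)$, then $|G_s-s|\le\sqrt{2s\Lambda}+\Lambda$ with probability at least $1-2\delta$ (Laurent and Massart, 2000, Lemma 1).

The noise satisfies $P(|\xi|\ge J/2-1)\le e^{-\eta(J/2-1)}\le\delta$. Hence $\xi$ and $\xi+z$ are $(\eta,\delta)$-close for $|z|\le1$.

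At adjacent inputs, $R_x(t)$ and $j_x(t)$ each change by at most one, and so $a(x)$ does too. The same holds for $d(s)$ and $\ell(h)$, because $S_{j+1}(x')\le S_j(x)$ for adjacent $x,x'$.

Let $\tau^*=\max_{0\le i\le k}\tau_i\ge0$. Split the inputs into three regions:

- $\Omega_1$: $\tau^*\le N^2$.
- $\Omega_2$: $\tau^*>N^2$, and at least $2J$ of the $\tau_i$ are at least $\tau^*/N$.
- $\Omega_3$: all remaining inputs.

**Lemma 1.** *Steps 3(a) and 3(b) are well defined and jointly $(3\eta,5\delta)$-private. Always $x_0\le T\le S$. In addition, $T\ge e^{-1/N}S_J$ on $\Omega_1$, and $T\ge e^{-\tau^*/N^3}S_J$ on $\Omega_2$.*

**Proof.** In Step 3(a), an empty bin is never marked, and a bin with at least $J$ records is always marked. At adjacent inputs at most two counts change, each by one. This step is therefore $(2\eta,2\delta)$-private, and $1\le M\le\max(1,\tau^*)$.

The loss $\ell$ vanishes at the largest $h\le H$ for which $h=0$ or $d(s_h)>J/2$. Selection from all of $\{0,\dots,H\}$ with weights $e^{-\eta\ell(h)/2}$ is $(\eta,0)$-private. It returns $\ell(h)>J/2$ with probability at most $(H+1)e^{-\eta J/4}\le\delta$. Excluding these indices changes each output law by at most $\delta$ in total variation. Since $e^\eta\le2$, Step 3(b) is $(\eta,3\delta)$-private.

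If $\ell(h)\le J/2$, then $h=0$ or $d(s_h)\ge1$. In either case $x_0\le s_h\le S$. Also, $h=H$ or $d(s_{h+1})\le J$, and the latter means $s_h>e^{-M/N^3}S_J$.

It remains to exclude $h=H$ on $\Omega_1\cup\Omega_2$. We first show that $\tau^*\le N^2M$ there. This is clear on $\Omega_1$. On $\Omega_2$, let $N^l\le\tau^*<N^{l+1}$. Bins $l-1$ and $l$ together contain at least $2J$ records, so one of them is marked and $M\ge N^{l-1}$. Consequently $S\le Nx_0e^{\tau^*}<x_0e^{2N^2M}=s_H$, which excludes $h=H$. ∎

**Lemma 2.** *Under i.i.d. exponential input, $E\big[(S/T)^m1_{\{a(X)\le J\}}\big]=o(\delta)$.*

**Proof.** For an index set $I$ of size $J$, let $W_I$ be the sum of the records outside $I$. Then $W_I/S\sim\mathrm{Beta}(N-J,J)$. For $q\in\{m,m+1\}$, (3) gives $N-q-J\ge1$, so
$$\sum_{|I|=J}E(S/W_I)^q=\binom NJ\prod_{i=1}^J\frac{N-i}{N-q-i}\le N^{2J}.\tag{4}$$
Note that $S_J$ is one of the $W_I$.

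*Region $\Omega_1$.* Here $(S/T)^m\le e\,(S/S_J)^m$. Put $v_1=v_0+2J$. If $a(X)\le J$, then some $t$ has $R_X(t)\le v_1$ and $j_X(t)>w-J$. For any $I$, the vector $y$ of records outside $I$ then has $R_y(t)\le v_1$ and $j_y(t)>w-2J$. By monotonicity, the event
$$F_I=\{j_y(t_y(v_1))>w-2J\}$$
occurs. This event depends only on $y/W_I$, so it is independent of $S/W_I$.

For $j<v_1$, we have $(N-J-j)/v_1\ge\lambda-2$ by (3). Proposition 2, applied to the $N-J$ records in $y$, gives
$$P(F_I)\le\sum_{j>w-2J}\frac{N^j}{j!}e^{-j(\lambda-2)}=\sum_{j>w-2J}\frac{e^{2j}}{j!}\le e^{-(w-2J)}.$$
By (4), the contribution of $\Omega_1$ is at most $\exp(1+2J\lambda-w+2J)\le e^{-J\lambda}$.

*Region $\Omega_2$.* Since $\tau^*>N^2$ and $e^{\tau^*}\le S/X_0$,
$$(S/T)^m\le(S/S_J)^me^{\tau^*/N^2}\le e^{1-N/2}(S/S_J)^m(S/X_0)^{1/(2N)}.$$
Use $y^mz\le y^{m+1}+z^{m+1}$ and $m+1\le N$. The right side is at most
$$e^{1-N/2}\big\{(S/S_J)^{m+1}+(S/X_0)^{1/2}\big\}.$$
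The density of $X_0/S$ is at most $N$, so $E(S/X_0)^{1/2}\le2N$. By (4), the contribution of $\Omega_2$ is at most $e^{1-N/2}(N^{2J}+2N)$.

*Region $\Omega_3$.* Here we use only $T\ge X_0$. The vector $(\tau_1,\dots,\tau_k)$ has density
$$k!\,e^{\sum_i\tau_i}\Big(1+\sum_{i=1}^ke^{\tau_i}\Big)^{-N},$$
and the expression in parentheses is $S/X_0\ge e^{\tau^*}$. The contribution is thus at most $k!\int_{\Omega_3}\exp(\sum_i\tau_i-r\tau^*)\,d\tau$.

On $\Omega_3$, fewer than $2J$ coordinates reach $\tau^*/N$, so $\sum_i\tau_i^+\le2J\tau^*$. Since $r\ge2J+2$,
$$\sum_i\tau_i-r\tau^*\le-\sum_i\tau_i^--2\tau^*\le-N^2-\sum_i\tau_i^--\frac1k\sum_i\tau_i^+ .$$
Integrating over $\mathbb R^k$ bounds the contribution by $k!\,(1+k)^ke^{-N^2}\le e^{-N}$.

All three contributions are $o(\delta)$ by (3). ∎

**Lemma 3.** *Let $s,s'$ be integers in $[r-w,r]$ with $|s-s'|\le1$. Let $V,V'>0$ satisfy $|\log(V'/V)|\le1/(v_0-J)$. Then the laws of $V\cdot\mathrm{Beta}(m,s)$ and $V'\cdot\mathrm{Beta}(m,s')$ are $(\varepsilon+o(1),4\delta)$-close.*

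**Proof.** Put $\theta=\log(V'/V)$, so that $|m\theta|\le(1+o(1))\lambda$. For an output $y$, let $z=1-y/V$ and $z'=1-y/V'$. When $z,z'>0$, the log ratio of the two densities at $y$ is
$$\Big[m\theta-(s-1)\log\frac{z'}z\Big]+\Big[(s-s')\log z'+\log\frac{\mathrm B(m,s')}{\mathrm B(m,s)}\Big],\tag{5}$$
where $\mathrm B$ is the beta function.

Under the first law, $z$ is distributed as $G_s/(G_s+G_m)$ with independent gamma variables. By the gamma tail bound and (3), with probability at least $1-4\delta$,
$$z=\frac sm(1+\zeta),\qquad|\zeta|\le(1+o(1))\sqrt{2\Lambda/r}=\frac{\varepsilon+o(1)}\lambda .$$
On this event,
$$\frac{z'-z}z=\frac{(1-z)(1-e^{-\theta})}z=\frac\theta z\{1+O(r/N)\}=O(\lambda/r).$$
In particular, $z'>0$. Both $\lambda/r$ and $r/N$ are $o(1/\lambda)$, so
$$(s-1)\log(z'/z)=m\theta(1+\zeta)^{-1}\{1+o(1/\lambda)\}.$$
The first bracket of (5) is therefore $m\theta\{\zeta+o(1/\lambda)\}$, which is at most $\varepsilon+o(1)$.

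The second bracket is zero if $s'=s$. It equals $\log[s/\{(m+s)z'\}]$ if $s'=s+1$, and $\log\{(m+s-1)z'/(s-1)\}$ if $s'=s-1$. Both are $o(1)$, because $z'\sim s/m$. Exchanging the two laws completes the proof. ∎

**Proof of Theorem 3.** Passing the test requires $a(x)\ge2$, and failing it requires $a(x)\le J$. Whenever $a(x)\ge1$,
$$R_x(t)\le v_0+J\quad\text{implies}\quad j_x(t)\le w.\tag{6}$$
Since $w<r$ and $0<v_0-J<v_0+J<N$, Step 2 is well defined.

*Exactness.* Steps 1–3 are equivariant under a common rescaling of all records, including $x_0$. Hence, under i.i.d. $\mathrm{Exp}(\gamma)$ input, $S^\circ/S$ is independent of $S$ and its law does not depend on $\gamma$.

Imagine drawing $v$ regardless of the test, and completing Step 2 whenever $j=j_X(t)\le w$. Given $v$ and $j$, Proposition 2 shows that $vt/S\sim\mathrm{Beta}(N-j,j)$, which is the constant one if $j=0$. Its product with an independent $\mathrm{Beta}(m,N-j-m)$ variable is $\mathrm{Beta}(m,r)$. Passing the test is a subevent of $\{j\le w\}$. So the main branch contributes a subdensity of at most $f$ to the law of $S^\circ/S$.

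The form of the beta density gives $cf(cy)\le c^mf(y)$ for $c\ge1$ and $0<y<1$. The fallback therefore contributes
$$E\big[(S/T)f(yS/T)\,1_{\{\text{fail}\}}\big]\le f(y)\,E\big[(S/T)^m1_{\{a(X)\le J\}}\big]\le\delta f(y),$$
by Lemmas 1 and 2.

Thus $g$ exists and $g\le(1+\delta)f$, so the function in Step 4 is a probability density. After that step, $S^*/S$ is independent of $S$ and has density
$$\frac g{1+\delta}+\frac{(1+\delta)f-g}{1+\delta}=f .$$
Hence $S^*\sim\mathrm{Gamma}(m,\gamma)$, and Step 5 returns $m$ i.i.d. $\mathrm{Exp}(\gamma)$ records.

*Privacy.* Fix adjacent inputs $x,x'$. The test is $(\eta,\delta)$-private. If it can pass at either input, then (6) holds at both.

In that case, let $p_\xi$ be the noise density. The derivative of $R_x(t)$ with respect to $\log t$ is $-\{R_x(t)-j_x(t)\}$, except at finitely many points. So in Step 2, $\log t$ has density
$$p_\xi(R_x(t)-v_0)\,\{R_x(t)-j_x(t)\}.$$
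With probability at least $1-\delta$, we have $|R_x(t)-v_0|<J/2-1$. On this event, the first factors at $x$ and $x'$ have ratio at most $e^\eta$. The second factors differ by at most two, and by (6) both are at least $v_0-J-w\to\infty$. By symmetry, the laws of $t$ are $(o(1),\delta)$-close.

For any $t$ that can occur at either input, both $R_x(t)$ and $R_{x'}(t)$ lie in $[v_0-J,v_0+J]$, and they differ by at most one. Lemma 3 then applies with $V=tR_x(t)$, $V'=tR_{x'}(t)$, $s=r-j_x(t)$ and $s'=r-j_{x'}(t)$. The outputs of the main branch are thus $(\varepsilon+o(1),5\delta)$-close.

The outputs of the fallback are $(o(1),5\delta)$-close by Lemma 1. Composing with the test shows that $S^\circ$ is $(\varepsilon+o(1),6\delta)$-private. Step 4 replaces it with a data-independent probability below $\delta$, and Step 5 is post-processing. ∎

**Proof of Corollary 1.** The lower bound is Theorem 2. For the upper bound, fix $0<\varepsilon'<\varepsilon$.

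If $k_0\ge1$, run Algorithm 1 with parameters $(\varepsilon',\delta/7)$ on one public record and all private records. Append the other $k_0-1$ public records to the output.

If $k_0=0$, choose $x_0$ uniformly among the $k$ records and use the parameters $(\varepsilon',(\delta-1/k)/7)$. For adjacent inputs, the changed record is chosen with probability $1/k$. For every other choice, the outputs are $(\varepsilon,\delta-1/k)$-close when $k$ is large. Also $\log\{7/(\delta-1/k)\}\sim\log(1/\delta)$, because $\liminf k\delta>1$.

In both cases the mechanism is exact and $(\varepsilon,\delta)$-private for large $k$. It loses $(2+o(1))(\varepsilon')^{-2}\log(1/\delta)\log^2k$ records. Let $\varepsilon'\uparrow\varepsilon$. ∎

### S5 Proof of Theorem 4

The randomly ordered records can be represented as
$$X_i=\log U(t_ne^{E_i})-\log U(t_n),$$
where the $E_i$ are i.i.d. $\mathrm{Exp}(1)$ and $kt_n/n\to1$ in probability. For Pareto $F$, this gives $X_i=\gamma E_i$, and (i) follows from Theorem 3.

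Under Condition 2, $|A|$ is regularly varying, and there is a constant $C$ such that
$$|\log U(tx)-\log U(t)-\gamma\log x|\le C|A(t)|x^{1/4}$$
for all $x\ge1$ and large $t$ (de Haan and Ferreira, 2006, proof of Theorem 3.2.5). Since $\max_ie^{E_i}=O_p(k)$, we obtain $\max_i|X_i-\gamma E_i|=O_p(k^{-1/4})$.

Put $t_1=\gamma(\lambda-1)$, with $\lambda=\log k$. With probability tending to one, $j_X(t_1)\le\#\{i:E_i>\lambda-2\}$, and this count is $O_p(1)$. Hence
$$t_1R_X(t_1)\ge S-j_X(t_1)\max_iX_i=k\gamma\{1+O_p(k^{-1/4})\}.$$
It follows that $R_X(t_1)>v_0+2J$ and $j_X(t_1)\le w-J$ with probability tending to one.

On this event $a(X)>J$, the test passes, and Step 2 uses some $t>t_1$. Therefore $vt=S-O_p(\log k)$. The beta variable satisfies $1-B=O_p(r/k)$, and Step 4 makes a replacement with probability tending to zero. Since $m=k-r$, we conclude that $\hat\gamma^*-\hat\gamma=O_p(r/k)$. This is $o_p(k^{-1/2})$ by (3).

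If $\sqrt kA(n/k)\to0$, then $\sqrt k(\hat\gamma-\gamma)$ converges in law to a centered normal variable with variance $\gamma^2$ (de Haan and Ferreira, 2006, Theorem 3.2.5). The claims about $I^*$ follow from $q_p=m+\sqrt m\{z_p+o(1)\}$. ∎
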